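# The Attainable Joint Distributions of Attitude and Angular Momentum, and the Limits of Finite-Dimensional Uncertainty Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty propagation for a rotating body replaces a Fokker–Planck equation on phase space by finitely many differential equations driven by the applied torque. This paper determines the distributions that such a method would have to describe. The body has three distinct moments of inertia, linear viscous damping and a nondegenerate white-noise torque. Its initial attitude is known, and its initial angular momentum is known or has a density. The applied torque is open-loop, is unrestricted in size, and may be confined to one generic body axis. At every positive time, the total variation closure of the attainable joint distributions consists exactly of the densities whose angular momentum marginal is majorized by one explicit density. That density is Gaussian when the initial state is known. It is then shown that, over these torques, every continuous recursive propagator with finitely many states has worst-case total variation error one, and can miss an almost deterministic attitude by almost a half turn. No such propagator is exact under any positive bound on the torque. The results on distributions extend to a class of quadratic systems that includes the Lorenz-96 model with at least seven sites.

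## I. Introduction

Attitude estimators must predict how uncertainty evolves between measurements. For kinematic models, this is commonly done by propagating a mean and covariance on a Lie group [2], [3]. For group-affine models, the noise-free error even obeys an exact linear equation in exponential coordinates [4].

Jayaraman, Ye and Chirikjian [1] brought this approach to Euler's equations with viscous, random and prescribed torques. They derived approximate mean and covariance equations on the cotangent bundle group of $SO(3)$, found a better numerical fit than that of the extended Kalman filter (EKF), and asked for a theory that covers larger covariances. Higher-order closures have since been proposed [5], and rigorous approximations are available for small noise [6], [7]. These works leave two questions open. Which joint distributions actually occur as the prescribed torque varies? Can some choice of group, closure or number of moments follow them all? The Lie-algebraic obstructions of filtering theory [8] concern exact representations and do not bound the error of an approximation.

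The first question is one of control. Controllability of a single rigid body is classical [9], and finite ensembles of bodies can be steered by a common torque [10]. Distributions of angular velocity are steered in [11], using state feedback. Open-loop control of Liouville equations and of diffeomorphisms is developed in [12]–[14]. The closest of these results is [13], which treats $\dot x=f(x)+u(t)$ on a torus without noise and without a deadline. With nondegenerate noise there is a further difficulty: stretching a distribution in order to reshape it also amplifies diffusion, which cannot be undone.

*Contributions:* We consider an asymmetric body with nondegenerate noise and known initial attitude, driven by open-loop torques of unrestricted size. One generic actuator is enough.

1. Theorem 1 gives the closure of the set of solutions of the Fokker–Planck equation at each fixed time. There is one explicit constraint on the angular momentum and none on the attitude. Neither the time nor the covariance is assumed small.
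2. Theorem 2 shows that every continuous finite-dimensional recursion assigns the same state to torques that produce prescribed, widely separated distributions.
3. Theorem 3 extends both results to other quadratic systems.

Several ingredients are borrowed. The necessity half of Theorem 1 is a symmetrization estimate of a known type [15]; the new part is its converse. The closure properties of quickly reachable maps follow [12], [14]. Squeezing has been used in quantum optics to amplify a nonlinearity relative to loss [16]. The commutators in Lemma 4 are those of Derksen's theorem [17]. Approximation by permutations of cubes goes back to [18], the link between rearrangements and majorization to [19], and topological lower bounds for continuous encodings appear in [20].

## II. Background

### A. Distributions and rearrangements

For probability laws, $\|u-v\|=\sup_E|u(E)-v(E)|$ is the total variation distance and $\Rightarrow$ is weak convergence. The image of $u$ under a map $\Phi$ is $\Phi_*u$, and its image under a Markov kernel $P$ is $uP$. A law is identified with its density when it has one.

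For $E\subset\mathbb R^3$ of finite volume, $E^*$ is the centered ball of the same volume. The symmetric decreasing rearrangement $p^*$ of $p\ge0$ is defined by $\{p^*>t\}=\{p>t\}^*$. A probability density $q$ is *majorized* by a probability density $p$, written $q\prec p$, if

$$\int_E q\le\int_{E^*}p^*\quad\text{for every Borel set }E\text{ of finite volume}.\tag{1}$$

Rearrangement is nonexpansive in $L^1$ and $L^\infty$, and a convolution of symmetric decreasing functions is symmetric decreasing. The Riesz inequality states that $\int f\,(g*h)\le\int f^*(g^**h^*)$ for nonnegative functions [21].

### B. Differential equations

We use the following form of the *averaging principle*. Let $f_k(t,x)$ and $f(t,x)$ be bounded and Lipschitz in $x$ on bounded sets, uniformly in $k$ and $t$. Suppose that $\int_0^tf_k(s,x)\,ds\to\int_0^tf(s,x)\,ds$ for all $t,x$, and that $w_k$ converges uniformly to a continuous path $w$. Then the solutions of

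$$x_k(t)=w_k(t)+\int_0^tf_k(s,x_k(s))\,ds$$

converge uniformly to the solution of the limiting equation, on any compact interval where the latter exists. This follows from the Arzelà–Ascoli theorem for $x_k-w_k$ and uniqueness. Our noise is additive, so the principle can be applied path by path.

We also use two facts about a control-affine system with piecewise constant controls whose vector fields are bracket generating [22, Ch. 8]. Its reachable sets have nonempty interior. If its drift preserves volume and a family of balls exhausting the state space, then the drift is Poisson stable and the system is controllable.

### C. Dimension

Lebesgue's covering theorem [23] concerns finite open covers of $[0,1]^{d+1}$ in which no member meets two opposite faces. It states that some point lies in at least $d+2$ members. We need a standard consequence.

**Lemma 1.** *Let $f$ map $[0,1]^{d+1}$ continuously into a metric space of covering dimension at most $d$. Then $f$ is constant on a connected set that meets two opposite faces.*

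*Proof.* Suppose not. In a compact metric space, each component is the intersection of its clopen neighborhoods. Each fiber $f^{-1}(z)$ is therefore covered by finitely many disjoint open sets, none of which meets two opposite faces. These sets also cover $f^{-1}(O_z)$ for some neighborhood $O_z$ of $z$. Refine $\{O_z\}$ to a finite open cover of the image with multiplicity at most $d+1$. Pull it back, and split each member using the corresponding disjoint sets. The resulting cover contradicts Lebesgue's theorem. ∎

## III. Problem Formulation

The phase space is $M=SO(3)\times\mathbb R^3$. As in [1], the attitude $R$ and the body angular momentum $\ell$ obey

$$dR=R\,(K\ell)^\wedge dt,\qquad d\ell=\big(Q(\ell)-A\ell+N(t)\big)dt+B\,dW.\tag{2}$$

Here $K=I^{-1}$ is the inverse inertia tensor, $v^\wedge w=v\times w$, and $W$ is a standard Wiener process. The matrix $A=CI^{-1}$ comes from an arbitrary viscous tensor $C$. In principal axes,

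$$Q(\ell)=\ell\times K\ell=(a_1\ell_2\ell_3,\ a_2\ell_3\ell_1,\ a_3\ell_1\ell_2),$$

where $a_1=K_3-K_2$, $a_2=K_1-K_3$ and $a_3=K_2-K_1$. Note that $\ell\cdot Q(\ell)=0$ and $\operatorname{div}Q=0$.

A *torque* is a deterministic piecewise constant function $N:[0,\tau]\to V$, where $V\subset\mathbb R^3$ is the span of the actuator axes. We call $\tau$ its duration. We assume:

**(H)** $I_1>I_2>I_3>0$, the matrix $B$ is invertible, and $V$ is contained neither in a principal axis nor in either of the planes $\sqrt{a_3}\,\ell_1=\pm\sqrt{a_1}\,\ell_3$.

For example, $V$ may be $\mathbb R^3$ or the single axis through $(1,1,0)$. The initial law is $u_0=\delta_{R_0}\otimes p_0$, where $p_0$ is a point mass or a density.

Let $P^N$ be the transition kernel of (2) over the duration of $N$. Let $P_t$ be the kernel for *coasting*, that is, for zero torque over a time $t$. Three properties will be used.

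**(P1)** Subtracting $BW$ from $\ell$ and using $\ell\cdot Q(\ell)=0$ shows that solutions do not explode. For each noise path, the solution maps on $M$ and on $\mathbb R^3$ are diffeomorphisms with constant Jacobian $e^{-t\operatorname{tr}A}$.

**(P2)** If $u$ has a density, then $\|uP_t-u\|\to0$ as $t\to0$. This follows from (P1) for continuous compactly supported densities, and then by approximation.

**(P3)** The fields $\partial/\partial\ell_i$ and their brackets with the drift span the tangent space. For a constant torque, (2) therefore has a jointly smooth transition density [24]. Thus $uP^N$ has a density whenever $N$ has positive duration. By Scheffé's lemma, $u_k\Rightarrow u$ implies $\|u_kP_t-uP_t\|\to0$ for $t>0$.

### A. The attainable distributions

Set

$$a=\tfrac13\operatorname{tr}A,\qquad\kappa=|\det B|^{2/3},$$

and let $\gamma_t$ be the law at time $t$ of the isotropic Ornstein–Uhlenbeck process

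$$dy=-ay\,dt+\sqrt\kappa\,dW,\qquad y(0)\sim p_0^*.\tag{3}$$

If $p_0$ is a point mass, we put $p_0^*=\delta_0$. In that case $\gamma_t$ is Gaussian with covariance $\sigma_t^2\mathbb I$, where $\sigma_t^2=\kappa\int_0^te^{-2as}ds$.

**Theorem 1.** *Assume (H), and let $T>0$. The total variation closure of $\{u_0P^N: N\text{ has duration }T\}$ is*

$$\boxed{\ \mathcal A_T=\Big\{\text{probability densities }u\text{ on }M:\ \int_{SO(3)}u(R,\cdot)\,dR\ \prec\ \gamma_T\Big\}.\ }$$

### B. Finite-dimensional propagators

A *$d$-state propagator* is a map $\theta$ from torques to a metric space of covering dimension at most $d$, with two properties.

1. It is continuous on every finite-dimensional linear space of torques of a given duration.
2. If two torques have the same duration and the same value of $\theta$, then they still have the same value after a common torque is appended.

Every well-posed equation $\dot\theta=g(t,\theta,N(t))$ on a $d$-dimensional manifold defines such a map. As long as their equations remain solvable, this covers the EKF, the method of [1], moment closures of any order on any group, finite Gaussian mixtures and Fourier truncations. The prediction may be an arbitrary function of $\theta$.

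**Theorem 2.** *Assume (H), and fix $T>0$ and $d$.*

*(a) Let $u_1,\dots,u_m\in\mathcal A_T$ and $\delta>0$. Suppose there are disjoint Borel sets $F_i\subset\mathbb R^3$ with $u_i(\ell\in F_i)>1-\delta$. Then there is $\Lambda<\infty$ such that every $d$-state propagator admits torques $N_1,\dots,N_m$ of duration $T$, bounded by $\Lambda$, with*

$$\boxed{\ \theta(N_1)=\dots=\theta(N_m),\qquad\|u_0P^{N_i}-u_i\|<2\delta\ \text{ for all }i.\ }$$

*(b) For every $\Lambda>0$ and every $d$-state propagator, there are two torques of duration $T$, bounded by $\Lambda$, that give the same state $\theta$ and different laws.*

## IV. Transformations Produced by Fast Torques

Let $\Omega\subset M$ be open. A continuous map $\Phi:\Omega\to M$ is *instantaneous* if there are torques $N_k$, with durations tending to zero, such that

$$P^{N_k}(x_k,\cdot)\Rightarrow\delta_{\Phi(x)}\quad\text{whenever }x_k\to x\in\Omega.$$

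Equivalently, the convergence is uniform on compact subsets of $\Omega$. By Skorokhod's representation,

$$u_k\Rightarrow u\ \text{ and }\ u(\Omega)=1\quad\text{imply}\quad u_kP^{N_k}\Rightarrow\Phi_*u.\tag{4}$$

Instantaneous maps are closed under composition and locally uniform limits. Let $\mathcal G$ be the group of homeomorphisms of $M$ that are instantaneous together with their inverses. A map of $\ell$ alone is understood to leave $R$ fixed.

Suppose we run a torque and insert elements of $\mathcal G$ at finitely many instants. By (4), the resulting kernel is a locally uniform limit of kernels $P^N$ whose durations converge to the original one. This convergence is metrizable, so a diagonal argument gives the same conclusion for limits of such kernels. We may therefore apply elements of $\mathcal G$ as though they were exact and took no time.

### A. Affine maps

Write $DQ(v)$ for the Jacobian matrix of $Q$ at $v$, and define

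$$Z_v=\big(-(Kv)^\wedge,\ DQ(v)\big)\in\mathfrak{so}(3)\oplus\mathfrak{sl}(3).$$

The first part of the next lemma is classical; see [9].

**Lemma 2.** *No proper subspace containing $V$ is mapped into itself by $Q$. The elements $Z_v$, $v\in\mathbb R^3$, generate $\mathfrak{so}(3)\oplus\mathfrak{sl}(3)$.*

*Proof.* Since $Q(v)\perp v$, the field $Q$ vanishes on any invariant line, and such a line is a principal axis.

If the plane $\nu^\perp$ is invariant, the quadratic form $\nu\cdot Q(\ell)$ is divisible by $\nu\cdot\ell$. Its determinant, a nonzero multiple of $\nu_1\nu_2\nu_3$, must vanish. If $\nu_i=0$, the form is $\ell_i(\nu_ja_j\ell_k+\nu_ka_k\ell_j)$, and divisibility forces $a_j\nu_j^2=a_k\nu_k^2$. Since $a_1,a_3>0>a_2$, this leaves only the two planes in (H).

For the second claim, let $E_{ij}$ be the matrix units. Then

$$DQ(e_3)=a_1E_{12}+a_2E_{21},\qquad[DQ(e_1),DQ(e_2)]=a_3(a_2E_{21}-a_1E_{12}).$$

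These identities and their cyclic versions give every $E_{ij}$ with $i\ne j$. The generated algebra thus projects onto both summands. The summands are simple and not isomorphic, so Goursat's lemma gives their direct sum. ∎

**Lemma 3.** *The group $\mathcal G$ contains every map $(R,\ell)\mapsto(RU,S\ell+c)$ with $U\in SO(3)$, $S\in SL(3)$ and $c\in\mathbb R^3$.*

*Proof.* Fix $b\in V\setminus\{0\}$. Applying the torque $ktb$ for time $1/k$ shows that translation by $tb$ is instantaneous for every real $t$.

Let $G=SO(3)\times SL(3)$, and consider the auxiliary system

$$z'=Q(z)+w,\qquad g'=Z_zg,\qquad(z,g)(0)=(0,e),\tag{5}$$

with piecewise constant $w$ taking values in $V$. Call a trajectory a *loop* if $z$ returns to $0$ at its final time $\tau$. Let $\Gamma\subset G$ be the set of final values $g(\tau)$ of loops.

Concatenation shows that $\Gamma$ is closed under products. If $z(r)$ is a loop, so is $-z(\tau-r)$, with control $w(\tau-r)$. Since $Z_z$ is linear in $z$, this loop has final value $g(\tau)^{-1}$. Hence $\Gamma$ is a group.

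Let $F$ be the drift of (5), and let $\partial_v$ denote a constant field in $z$. Then

$$[\partial_v,F]=(DQ(v)z,\ Z_vg),\qquad[\partial_v,[\partial_v,F]]=2\partial_{Q(v)}.$$

By Lemma 2, the Lie algebra of the system contains every $\partial_v$. It then contains every infinitesimal generator of the action $h\cdot(z,g)=(h_2z,hg)$ of $h=(h_1,h_2)\in G$. Thus (5) is bracket generating, and its reachable set contains $\{z_1\}\times O$ for some $z_1$ and some nonempty open $O\subset G$. The $z$ equation is controllable by Section II-B. Appending one fixed path from $z_1$ to $0$ shows that $\Gamma$ has interior. As $G$ is connected, $\Gamma=G$.

Given a loop, apply $N(t)=s^2w(st)$ in (2) for time $\tau/s$. In the time $r=st$, write $\ell=sz+y$. Then

$$dy=\big(DQ(z)y-Az+s^{-1}(Q(y)-Ay)\big)dr+s^{-1/2}B\,dW,$$
$$dR=R\,(Kz+s^{-1}Ky)^\wedge dr.$$

Letting $s\to\infty$ gives an instantaneous map $(R,\ell)\mapsto(RU,S\ell+c)$, where $(U^T,S)=g(\tau)$ and $c$ depends on the loop.

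It remains to obtain all translations. For any $g=(U^T,S)$, compose such a map for $g^{-1}$, translation by $tb$, and such a map for $g$. The result is translation by $tSb+c'$, with $c'$ independent of $t$. Composing three of these, with linearly independent vectors $Sb$, gives every translation. ∎

### B. Nonlinear shears

The next step amplifies Euler's quadratic term more strongly than it amplifies the noise.

**Lemma 4.** *For every continuous $f:\mathbb R^2\to\mathbb R$, the shear $\ell\mapsto\ell+f(\ell_2,\ell_3)e_1$ belongs to $\mathcal G$. The same holds along the other coordinate axes.*

*Proof.* Choose $v$ with $Q(v)\ne0$. Since $Q(v)\perp v$, some $S\in SL(3)$ satisfies $Sv=e_3$ and $SQ(v)=e_1$. Put $S_s=\operatorname{diag}(s,1,s^{-1})S$. Then $S_s^{-1}y=sy_3v+O(1)$, and so

$$S_sQ(S_s^{-1}y)=s^3y_3^2e_1+O(s^2).$$

The other coefficients grow more slowly:

$$S_sAS_s^{-1}=O(s^2),\qquad KS_s^{-1}=O(s),\qquad S_sB=O(s).$$

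Apply $S_s^{-1}$, coast for time $s^{-3}$, and apply $S_s$. In the variable $y=S_s\ell$ and the time $r=s^3t\in[0,1]$, the motion is

$$dy=\big(y_3^2e_1+O(s^{-1})\big)dr+O(s^{-1/2})\,dW,\qquad dR=O(s^{-2})\,dr.$$

The noise matrix is constant, and the drift errors are polynomials with coefficients of the indicated size. Hence $\ell\mapsto\ell+\ell_3^2e_1$ is instantaneous.

The group $SL(3)$ acts transitively on pairs $(w,\xi)$ of a nonzero vector and a nonzero linear form with $\xi(w)=0$. By conjugation, all the maps

$$\ell\mapsto\ell+\xi(\ell)^kw\tag{6}$$

with $k=2$ are instantaneous. They belong to $\mathcal G$, because replacing $w$ by $-w$ gives the inverse.

Shears along a fixed direction add under composition. Also, $k$th powers of linear forms span the homogeneous polynomials of degree $k$. In particular, $\ell\mapsto\ell+\ell_2\ell_3e_1$ is in $\mathcal G$. Its commutator with $\ell\mapsto\ell+\ell_3^ke_2$ is $\ell\mapsto\ell+\ell_3^{k+1}e_1$. By induction, (6) is in $\mathcal G$ for all $k\ge2$, and Lemma 3 covers $k=0,1$. This proves the claim for polynomial $f$, and the Weierstrass theorem completes the proof. ∎

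### C. Moving and rotating cells

A *grid* divides $\mathbb R^3$, up to a null set, into a lattice of equal open cubes parallel to the axes, called *cells*. A *cell map* permutes the cells by translations and multiplies $R$ on the right by a rotation that depends on the cell. It is required to be the identity on all but finitely many cells.

**Lemma 5.** *Every cell map is instantaneous on the product of $SO(3)$ with the union of the cells.*

*Proof.* It suffices to treat momenta in a compact subset $\mathcal K$ of the union of the cells.

*Permutations.* Shrink all cells by a common factor to concentric closed cubes, called *cores*, whose interiors still cover $\mathcal K$. A continuous shear can shift one row of cores by one step while fixing all other cores. The commutator of the shifts of two intersecting perpendicular rows is a 3-cycle. It involves the common core and one neighbor in each row.

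The supports of these 3-cycles connect the lattice, so they generate all even permutations of finite support. Parity can be corrected using two cells away from $\mathcal K$. Thus every finite permutation of cells agrees near $\mathcal K$ with an element of $\mathcal G$.

*Rotations.* We now rotate the attitude on a single cell $D$. Fix $t>0$, and let $\psi_t$ be the flow of $y'=DQ(e_1)y-Ae_1$. This flow commutes with translations along $e_1$, since $DQ(e_1)e_1=0$.

First move $D$ far along $e_1$ by a permutation, to be undone at the end. We may then choose a coarser grid in which $\overline D\cup\psi_t(\overline D)$ lies inside the core of one cell $D^+$, while $\mathcal K\setminus D$ lies inside the core of another cell $D^-$. Let $s$ be a large multiple of the coarse mesh. The first part gives $\Psi_s\in\mathcal G$ that fixes the core of $D^-$ and translates the core of $D^+$ by $se_1$.

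Apply $\Psi_s$, coast for time $t/s$, and apply $\Psi_s^{-1}$. On the translated core, write $\ell=se_1+y$ and use $Q(e_1)=0$. The computation in Lemma 3, with $z\equiv e_1$, shows that the limit as $s\to\infty$ is

$$(R,y)\mapsto\big(Re^{tX},\psi_t(y)\big)\quad\text{on }D,\qquad X=(Ke_1)^\wedge.$$

Near $\mathcal K\setminus D$ the limit is the identity. Translating by $-se_1$ instead gives the inverse operation on $\psi_t(D)$.

Let $H$ be the half turn about $e_2$. Perform the first operation, the global rotation $R\mapsto RH$, the inverse operation, and $R\mapsto RH$ again. All momenta return to their starting values. The attitude is unchanged on $\mathcal K\setminus D$, and on $D$ it is multiplied by

$$e^{tX}He^{-tX}H=e^{2tX}.$$

This is an arbitrary rotation about $e_1$. Conjugating by global rotations gives any rotation on $D$. ∎

## V. The Solution Set of the Fokker–Planck Equation

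### A. Necessity of majorization

Let $\phi$ be a centered isotropic Gaussian density, and let $q\prec p$ with $p=p^*$. The function $1_{E^*}*\phi$ is a positive mixture of indicators of centered balls. The Riesz inequality therefore gives

$$\int_Eq*\phi\le\int(1_{E^*}*\phi)\,q^*\le\int(1_{E^*}*\phi)\,p=\int_{E^*}p*\phi.\tag{7}$$

Fix $S_0\in SL(3)$ with

$$S_0BB^TS_0^T=\kappa\mathbb I.\tag{8}$$

Majorization is unaffected by volume-preserving changes of variable. So (7) also holds when the Gaussian on the far left has covariance $hBB^T$ and the one on the far right has covariance $h\kappa\mathbb I$.

Now fix a torque, put $h=T/k$, and replace $W(t)$ in (2) by $W(h\lfloor t/h\rfloor)$. Each time step consists of a deterministic map with Jacobian $e^{-3ah}$, followed by an independent Gaussian increment with covariance $hBB^T$. By (7) and induction, the momentum density after $j\ge1$ steps is majorized by that of $Y_j$, where

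$$Y_0\sim p_0^*,\qquad Y_{j+1}=e^{-ah}Y_j+\sqrt{\kappa h}\,\zeta_j,$$

and the $\zeta_j$ are independent standard Gaussians. For a point mass $p_0$, the case $j=1$ follows directly from (8).

As $k\to\infty$, the two laws at step $k$ converge weakly to the law of $\ell(T)$ and to $\gamma_T$. Inequality (1) passes to the limit for open $E$, and then holds for all Borel $E$ by regularity. Together with (P3), this gives $u_0P^N\in\mathcal A_T$. The set $\mathcal A_T$ is closed in total variation, so one inclusion of Theorem 1 follows.

### B. Rearranging a distribution

From now on, cell maps use the dyadic grids, with vertices in $2^{-j}\mathbb Z^3$.

**Lemma 6.** *Let $p$ be a probability density on $\mathbb R^3$, and let $u$ be a law on $M$ with momentum density $q\prec p$. Then there are cell maps $\pi_k$ with $(\pi_k)_*(\delta_{R_0}\otimes p)\Rightarrow u$.*

*Proof.* Let $\mathcal C$ be the weak closure, among probability laws, of these images.

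Take two cell maps $\pi,\pi'$ on a common grid, and color a finer grid as a checkerboard. Both maps preserve the colors. The map equal to $\pi$ on black cells and to $\pi'$ on white cells is therefore a cell map. As the checkerboard is refined, its image law converges weakly to the average of the two image laws. Hence $\mathcal C$ is convex.

Suppose $u\notin\mathcal C$. By the Hahn–Banach theorem, some bounded continuous $f$ satisfies

$$\int f\,du>\sup_{v\in\mathcal C}\int f\,dv.\tag{9}$$

After adding a constant and multiplying by a cutoff, we may assume that $f$ is nonnegative and compactly supported. Put $g(\ell)=\max_Rf(R,\ell)$. Applying (1) to the level sets of $g$ gives

$$\int f\,du\le\int gq\le\int g^*p^*.$$

On the grid of mesh $h$, let $g_h$ take the values of $g$ at the cell centers. Choose nonnegative step functions $p_h$ on the same grids, with bounded support, such that $p_h\to p$ in $L^1$. Let $\pi$ send the cell with the $j$th largest value of $p_h$ to the cell with the $j$th largest value of $g_h$. Let it also rotate $R_0$ to a maximizer of $f$ at the center of the target cell. Then

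$$\int f\circ\pi\,d(\delta_{R_0}\otimes p)=\int g_h^*p_h^*+o(1)\longrightarrow\int g^*p^*.$$

This contradicts (9). ∎

### C. Attaining the least diffusion

**Lemma 7.** *For every $t>0$, there are torques $N_k$ with durations tending to $t$ such that $u_0P^{N_k}\Rightarrow\delta_{R_0}\otimes\gamma_t$.*

*Proof.* By a translation, or by Lemmas 5 and 6, we may first replace $p_0$ by $p_0^*$.

Let $\mathcal O$ be the group of the 24 rotations of a cube. For $U\in\mathcal O$, put $S=US_0$, with $S_0$ from (8). If we apply $S^{-1}$, coast, and apply $S$, the state evolves by

$$dR=R\,(KS^{-1}y)^\wedge dt,\qquad dy=\big(SQ(S^{-1}y)-SAS^{-1}y\big)dt+\sqrt\kappa\,d\widetilde W.$$

Cycle $k$ times through $\mathcal O$, spending time $t/(24k)$ on each element. The concatenated noise $\widetilde W$ is a standard Wiener process. By the averaging principle, the limit as $k\to\infty$ has the drift averaged over $\mathcal O$.

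The average of $U^{-1}$ is zero, so the attitude stays at $R_0$. The average of $SAS^{-1}$ is scalar and has the trace of $A$, so it equals $a\mathbb I$.

The averaged quadratic term is an $\mathcal O$-equivariant quadratic field. Equivariance under the coordinate half turns allows only monomials $y_jy_le_i$ with distinct indices. The quarter turn about $e_i$ reverses the sign of this monomial, so the average vanishes. The limiting momentum equation is (3). ∎

### D. Completion of the proof of Theorem 1

Let $u\in\mathcal A_T$ and $\eta>0$. Using (P2), choose $\tau\in(0,T)$ such that

$$\|uP_\tau-u\|<\eta,\qquad\|\gamma_{T-\tau}-\gamma_T\|<\eta.\tag{10}$$

By Lemma 6 and (P3), some cell map $\pi$ satisfies $\|\pi_*(\delta_{R_0}\otimes\gamma_T)P_\tau-uP_\tau\|<\eta$. Hence

$$\|\pi_*(\delta_{R_0}\otimes\gamma_{T-\tau})P_\tau-u\|<3\eta.$$

Lemmas 5 and 7, with (4), give torques whose durations tend to $T-\tau$ and whose laws converge weakly to $\pi_*(\delta_{R_0}\otimes\gamma_{T-\tau})$. Extend them by zero up to time $T$. The laws at time $T-\tau/2$ converge weakly. By (P3), those at time $T$ converge in total variation to $\pi_*(\delta_{R_0}\otimes\gamma_{T-\tau})P_\tau$. Since $\eta$ is arbitrary, Theorem 1 follows. ∎

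**Corollary 1.** *Assume (H) and a known initial state. For every torque,*

$$\det\operatorname{Cov}(\ell(T))\ge\sigma_T^6.$$

*A Gaussian with covariance $\Sigma$ is the momentum marginal of a member of $\mathcal A_T$ if and only if $\det\Sigma\ge\sigma_T^6$.*

*Proof.* Second moments are finite by Itô's formula for $|\ell|^2$. Apply a volume-preserving affine map that makes the mean zero and the covariance scalar. By (1), each centered ball then has at most its $\gamma_T$-mass, so the second moment is at least $3\sigma_T^2$. For the last claim, the rearrangement of a Gaussian is the isotropic Gaussian with the same covariance determinant. ∎

## VI. Limits of Finite-Dimensional Propagation

We build a $(d+1)$-parameter family of torques that produces nearly disjoint distributions. A propagator must confuse several of them. A common continuation then sends these to the prescribed targets.

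### A. Proof of Theorem 2(a)

Put $\eta=\delta/4$, and choose $\tau$ so that (10) holds for every $u_i$.

*Step 1: separated distributions.* For $\lambda>0$ and $c=(c_0,\dots,c_d)\in[0,1]^{d+1}$, define

$$\Phi_c(\ell)=\ell+\lambda\sum_{j=0}^dc_j\ell_3^j\,e_1,\qquad v_c=\delta_{R_0}\otimes(\Phi_c)_*\gamma_T.$$

Define $\tilde v_c$ in the same way from $\gamma_{T-\tau}$, so that $\|\tilde v_c-v_c\|<\eta$.

The set $E_c=\Phi_c\{|\ell_1|\le\sqrt\lambda\}$ satisfies

$$v_{c'}(\ell\in E_c)=\gamma_T\Big\{\Big|\ell_1+\lambda\sum_j(c_j'-c_j)\ell_3^j\Big|\le\sqrt\lambda\Big\}.$$

As $\lambda\to\infty$, this tends to one when $c'=c$. It tends to zero uniformly for $|c-c'|\ge1/m$, by compactness and because a nonzero polynomial vanishes only on a null set.

Let $\mathcal T$ be the compact set of tuples $(c^1,\dots,c^m)$ with pairwise distances at least $1/m$. After removing the overlaps of the sets $E_{c^i}$, we can fix $\lambda$ so that every tuple in $\mathcal T$ admits disjoint sets $E_i$ with $v_{c^i}(\ell\in E_i)>1-\eta$.

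*Step 2: a common continuation.* Fix such a tuple. By inner regularity, we may take the $E_i$ to be disjoint finite unions of dyadic cells, and likewise the $F_i$.

Since $\Phi_c$ preserves volume, the momentum density of $v_c$ has rearrangement $\gamma_T$. Lemma 6 and (P3) therefore give cell maps $\pi_i$ with

$$\|((\pi_i)_*v_{c^i})P_\tau-u_iP_\tau\|<\eta,\qquad((\pi_i)_*v_{c^i})(\ell\in F_i)>1-\delta.$$

Pass to a common grid. Let $\pi$ agree with $\pi_i$ on those cells of $E_i$ that $\pi_i$ sends into $F_i$. This assignment is injective, so it extends to a cell map. It agrees with $\pi_i$ outside a set of $v_{c^i}$-measure less than $\eta+\delta$. Hence

$$\|(\pi_*\tilde v_{c^i})P_\tau-u_i\|<\delta+4\eta=2\delta\quad\text{for all }i.\tag{11}$$

The left side is continuous in the tuple. By compactness, finitely many maps $\pi$ serve all of $\mathcal T$, with a uniform margin in (11).

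*Step 3: a continuous family of torques.* The shear $\ell\mapsto\ell+\lambda c_j\ell_3^je_1$ is the commutator of the fixed shear $\ell\mapsto\ell+\lambda\ell_2\ell_3^je_1$ with translation by $c_je_2$. That translation is conjugate, by a fixed element of $SL(3)$, to translation by $c_jb$, where $b\in V\setminus\{0\}$. Thus $\Phi_c$ is a product of fixed elements of $\mathcal G$ and translations by $\pm c_jb$.

Replace each fixed element by its $k$th approximating torque. Replace each translation by the torque $\pm kc_jb$ of duration $1/k$. Precede all of this by the $k$th torque of Lemma 7 for the time $T-\tau$. The resulting torque $N_c^k$ is affine in $c$. Its duration is independent of $c$ and tends to $T-\tau$. Moreover,

$$u_0P^{N^k_{c(k)}}\Rightarrow\tilde v_c\quad\text{whenever }c(k)\to c.\tag{12}$$

For each of the finitely many $\pi$, append its $k$th approximating torque and then coast until time $T$. As in Section V-D, the final laws converge in total variation to $(\pi_*\tilde v_c)P_\tau$. By (12), the convergence is uniform in $c$. Fix $k$ so large that the error is smaller than the margin in (11). All these torques have a common bound $\Lambda$, chosen without reference to the propagator.

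*Step 4: the collision.* By Lemma 1, the map $c\mapsto\theta(N_c^k)$ is constant on a connected set that joins two opposite faces. One coordinate takes all the values $1/m,2/m,\dots,1$ on this set, so the set contains a tuple in $\mathcal T$. Append to each $N^k_{c^i}$ the continuation chosen for that tuple. The propagator states remain equal, and the final laws are within $2\delta$ of the $u_i$. ∎

### B. Proof of Theorem 2(b)

By Step 1, we can choose $\lambda$ so that $v_c\ne v_{c'}$ whenever $c$ and $c'$ lie on opposite faces. By compactness, some bounded continuous $f:M\to\mathbb R^r$ satisfies $\int f\,dv_c\ne\int f\,dv_{c'}$ for all such pairs.

Put $\mathcal F(N)=\int f\,d(u_0P^N)$, and extend the torques $N_c^k$ by zero to duration $T$. For small $\tau$ and then large $k$, (12) shows that $c\mapsto\mathcal F(N_c^k)$ also separates opposite faces.

Let $x^0$ be the coasting solution of (2). Girsanov's formula gives

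$$\mathcal F(N)=\mathbb E\Big[f(x^0(T))\exp\Big(\int_0^TB^{-1}N\cdot dW-\frac12\int_0^T|B^{-1}N|^2dt\Big)\Big].$$

Hence $\mathcal F$ is analytic on the finite-dimensional space spanned by the $N_c^k$.

By Lemma 1, the image of the cube has covering dimension greater than $d$. It therefore has positive $(d+1)$-dimensional Hausdorff measure [23, Ch. VII]. By the area formula, the derivative of $\mathcal F$ has rank at least $d+1$ somewhere. By analyticity, it has such rank at torques arbitrarily close to zero. So $\mathcal F$ is injective on a small $(d+1)$-dimensional cube of torques bounded by $\Lambda$. By Lemma 1, $\theta$ is not injective on that cube. ∎

### C. Worst-case errors

**Corollary 2.** *Assume (H), and fix $T>0$ and any finite-dimensional propagator.*

*(i) If it predicts a law, the supremum over all torques of its total variation error at time $T$ is one.*

*(ii) If it predicts an attitude, then for each $\delta>0$ there are a torque and a rotation $U$ with the following properties. The true $R(T)$ lies within angle $\delta$ of $U$ with probability greater than $1-2\delta$. The prediction is at angle at least $\pi-\delta$ from $U$.*

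*Proof.* Take a $\delta$-net $U_1,\dots,U_m$ of $SO(3)$ with $m\ge1/\delta$. Let $u_i$ be the product of an attitude density supported within $\delta$ of $U_i$ and a translate of $\gamma_T$. If the translates are far apart, Theorem 2(a) applies, and the $m$ torques give the same prediction.

A predicted law gives mass at most $1/m$ to one of the events $\{\ell\in F_i\}$. The corresponding true law gives that event mass greater than $1-3\delta$, which proves (i). Any predicted attitude is at angle at least $\pi-\delta$ from some $U_i$, which proves (ii). ∎

The proof of (i) uses only the momentum, whose equation does not involve $R$. Part (i) therefore holds for every initial density on $M$, including the Gaussian priors used in filtering.

## VII. Examples and Extensions

### A. An example, and the size of the torque

The experiments in [1] use $I=\operatorname{diag}(2.070,1.532,1.236)$, $C=B=\mathbb I$ and $T=1$. Here $a\approx0.648$, $\kappa=1$ and $\sigma_T^2\approx0.560$. Starting from a known state, a torque about the single axis $(1,1,0)$ can approximate any joint density whose momentum marginal is majorized by the Gaussian with covariance $\sigma_T^2\mathbb I$. Three actuators give the same closure.

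Theorem 2(a) does not conflict with the accuracy observed in [1], or with small-noise expansions at a fixed torque bound. The bound $\Lambda$ depends on $d$, the targets, the accuracy and the data in (2), and the proof gives no estimate of it.

The torque needs to be large only in relation to the other scales. Replacing $(R(t),\ell(t))$ by $(R(\epsilon t),\epsilon\ell(\epsilon t))$ changes the data to

$$\epsilon C,\qquad\epsilon^{3/2}B,\qquad\epsilon^2N(\epsilon t),\qquad T/\epsilon.$$

The same failures therefore occur with arbitrarily weak actuators, for a body that starts slowly enough and is weakly enough disturbed over a long horizon.

### B. Necessity of the geometric assumptions

Suppose that two moments coincide, say $I_1=I_2$, and that $C$ is diagonal. Then $\ell_3$ solves a linear equation. It is Gaussian for a known initial state, and the conclusion of Theorem 1 fails.

Suppose next that $V$ lies in an excluded axis or plane. Then a linear involution $J\ne\mathbb I$ fixes $V$ pointwise and commutes with $Q$. For an axis it is the half turn, and for a plane it exchanges $\sqrt{a_3}\,\ell_1$ with $\pm\sqrt{a_1}\,\ell_3$. If $C=0$, $\ell(0)=0$ and $JBB^TJ^T=BB^T$, every attainable momentum law is $J$-invariant, and the conclusion fails again.

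The conditions on $I$ and $V$ in (H) are thus necessary and sufficient for Theorem 1 to hold for all $C$, all invertible $B$ and all initial states.

### C. Other quadratic systems

**Theorem 3.** *Let $n\ge3$, and let $Q$ be a homogeneous quadratic field on $\mathbb R^n$ with $\ell\cdot Q(\ell)=0$ and $\operatorname{div}Q=0$. Suppose that the matrices $DQ(v)$ generate $\mathfrak{sl}(n)$ and that no proper $Q$-invariant subspace contains $V$. Let $A$ and $f_0\in\mathbb R^n$ be arbitrary, and let $B$ be invertible. Then Theorems 1 and 2 hold, with the attitude omitted, for*

$$d\ell=\big(Q(\ell)-A\ell+f_0+N(t)\big)dt+B\,dW,$$

*started from a point mass or a density. The constants in (3) are $a=\operatorname{tr}A/n$ and $\kappa=|\det B|^{2/n}$.*

*Proof.* Omit $R$ and $SO(3)$ throughout. The hypotheses replace Lemma 2, and the last step of Lemma 3 uses $n$ independent vectors. In Lemma 4, use $\operatorname{diag}(s,1,s^{-1},1,\dots,1)$. The same commutators then give shears depending on all $n-1$ transverse coordinates. The term $f_0$ disappears in both fast limits.

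In Lemma 7, take $\mathcal O$ to be the signed permutation matrices of determinant one. Constant fields average to zero and matrices average to scalars. For $n\ge4$, every quadratic monomial field is reversed by a change of two signs, so it also averages to zero.

The equation is now elliptic, which gives (P3). The remaining arguments do not depend on the dimension. ∎

For the Lorenz-96 model, $Q_i(\ell)=(\ell_{i+1}-\ell_{i-2})\ell_{i-1}$ with cyclic indices. The $\mathfrak{sl}(n)$ condition is verified for $n\ge7$ in [25, Sec. 4.4]. Since $Q(e_i+e_{i+1})=-e_{i+2}$, Theorem 3 applies when the noise is nondegenerate and the control acts on just two adjacent sites.

## VIII. Conclusions & Future Work

Under (H), with a known initial attitude and unrestricted open-loop torques, the solutions of the Fokker–Planck equation at time $T$ are dense in a set described by one majorization constraint. That constraint involves only the time, the trace of the damping, the determinant of the noise and the rearranged initial momentum law. No choice of group or closure gives a continuous finite-dimensional recursion with a nontrivial total variation guarantee over all torques. Any such guarantee must restrict the input.

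Two questions remain. The first is how the best error with $d$ states depends on a given torque bound. The second is the exact description of the joint laws when the initial attitude is uncertain and correlated with the initial momentum. In that case Theorem 1 still determines the closure of the attainable momentum marginals.
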